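# The Block-Product Complexity of Matrix Eigen-decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly stochastic eigensolver accesses a symmetric matrix by multiplying one of its blocks with a piece of one column of the iterate. With importance sampling, the solver of Xu et al. (2016) has an $O(1/t)$ error guarantee. We determine, up to logarithmic factors, the best guarantee available to any randomized method with this access. Suppose the matrix has $m\times m$ square blocks, $m\ge2$, and that known bounds on the block norms sum to at most $\kappa\ge4$ times the eigengap. For $\epsilon$ below an absolute constant and blocks of polynomially large dimension, finding the top $q$ eigenvectors with expected squared sine error $\epsilon$ takes

$$\tilde\Theta\Big(q\cdot\min\Big\{\frac{\kappa^2}{\epsilon},\ \Big(\frac{m\kappa^2}{\epsilon}\Big)^{1/2},\ \Big(\frac{m^2\kappa^4}{\epsilon}\Big)^{1/3},\ m^2+m^{5/4}\kappa^{1/2}\Big\}\Big)$$

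block-vector products in the worst case. The lower bound holds even with a warm start, and the upper bound needs none. Thus the $1/t$ rate is optimal only for about the first $m$ products per column. It then gives way to $1/t^2$ and, when $\kappa$ is small relative to $\sqrt m$, to $1/t^3$.

## 1. Introduction

Computing the top eigenvectors of a symmetric matrix is a basic step in spectral clustering, dimensionality reduction and kernel approximation. Classical solvers, such as the block Lanczos method (Golub & Van Loan, 1996), multiply by the whole matrix in every iteration. For matrices too large for this, Xu et al. (2016) proposed DSRG-EIGS. Each of its steps samples one block of the matrix and one group of columns of the iterate. They gave an $O(1/t)$ guarantee from a warm start and minimized its constant by sampling blocks in proportion to their norms. The resulting bound is governed by the ratio $\kappa$ of the sum of the block norms to the eigengap. This optimizes one analysis of one update rule. It leaves open what could be achieved with the same access to the matrix and the same knowledge of the norms.

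We answer this question for square partitions with large blocks, counting block-vector products. The answer is the four-term formula in the abstract. Its first term shows that the dependence on $\kappa$ and $\epsilon$ in the guarantee of DSRG-EIGS is optimal at low accuracy, and the other terms give the possible improvement at higher accuracy. The factor $q$ appears in every term, so no way of sampling or mixing columns removes it. The upper bound comes from a solver that keeps the heaviest block rows, samples the rest, and preconditions recursively with coarser samples. The lower bound comes from two families of block Gaussian matrices. The second family also shows that, if only the spectral norm and the eigengap are specified, sampling cannot reduce the worst-case cost of block Lanczos at high accuracy by more than a constant factor.

Section 2 defines the model, and Section 3 presents the solver. Section 4 states the upper and lower bounds, which Section 5 compares with existing rates. Section 6 covers related work and Section 7 concludes. The supplementary material at the end contains the proofs.

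## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The columns of $V$ are its top $q$ eigenvectors, $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$, and $V_\perp$ holds the remaining eigenvectors. Norms are spectral unless marked otherwise. For $X$ in the Stiefel manifold $\mathrm{St}(n,q)$, put $\sin\langle X,V\rangle=\|(I-XX^\top)V\|$. This is a metric on subspaces of equal dimension. Following Xu et al. (2016), the error of a random output $X$ is

$$\Theta=\mathbb E[\sin^2\langle X,V\rangle].$$

### 2.2. Block Products

Let $n=md$, and partition $A$ into $d\times d$ blocks $A_{kl}$, $1\le k,l\le m$. A *product* returns $A_{kl}y$ for a chosen pair $(k,l)$ and a chosen $y\in\mathbb R^d$. Algorithms may be adaptive and randomized. Arithmetic is exact, and only products are counted.

An *instance* consists of $A$, a number $\tau>0$ and a symmetric table $(a_{kl})$ such that

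$$\|A_{kl}\|\le a_{kl},\qquad \lambda_q-\lambda_{q+1}\ge\tau,\qquad \sum_{k,l}a_{kl}\le\kappa\tau .$$

The algorithm is given the table and all scalar parameters. A *warm start* is an additional input $X_0\in\mathrm{St}(n,q)$ with $\sin^2\langle X_0,V\rangle\le1/2$. Let $T^*$ be the least $T$ such that some algorithm always makes at most $T$ products and has $\Theta\le\epsilon$ on every instance. Define $T^*_{\rm warm}\le T^*$ in the same way for algorithms that receive a warm start.

DSRG-EIGS, with sampling probabilities proportional to $a_{kl}$, is an algorithm of this kind. With $q_c$ column groups, one step costs $q/q_c$ products. The recursion in Lemma 4.6 of Xu et al. (2016) gives error $O(q_c^2\kappa^2/t)$ after $t$ steps, which amounts to $O(q_c\,q\,\kappa^2/\epsilon)$ products.

For $s\ge1$, we write $\rho=\max\{1,s/m\}$ and

$$\psi(s)=\min\Big\{\frac{\kappa^2}{s},\frac{m\kappa^2}{s^2},\frac{m^2\kappa^4}{s^3}\Big\}=\frac{\kappa^2}{s\rho}\min\Big\{1,\frac{\kappa^2}{\rho}\Big\}.\tag{1}$$

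Define

$$\Phi_0=\min\Big\{\frac{\kappa^2}{\epsilon},\Big(\frac{m\kappa^2}{\epsilon}\Big)^{1/2},\Big(\frac{m^2\kappa^4}{\epsilon}\Big)^{1/3}\Big\},\qquad \Phi=\min\{\Phi_0,\ m^2+m^{5/4}\kappa^{1/2}\}.$$

Then $\psi(\Phi_0)=\epsilon$, and $s\psi(s)$ is non-increasing. Throughout, $m\ge2$, $\kappa\ge4$, $0<\epsilon<1$ and $h=\lfloor m/2\rfloor$. The symbols $c,c_1,C,\epsilon_0$ denote positive absolute constants.

### 2.3. Standard Facts

**F1** (Davis & Kahan, 1970). If $\Gamma$ and $\Gamma'$ are symmetric and $\lambda_{\min}(\Gamma)-\lambda_{\max}(\Gamma')\ge\nu>0$, then $\|Z\|\le\|\Gamma Z-Z\Gamma'\|/\nu$ for every $Z$.

**F2** (from Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered matrices with both dimensions at most $n$ and $\|Z_i\|\le w$. Suppose $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $w^2$. Then $\Pr(\|\sum Z_i\|>\Lambda w)\le2ne^{-\Lambda}$ for $\Lambda\ge6$.

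**F3** (Davidson & Szarek, 2001). An $n_1\times n_2$ standard Gaussian matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+x$ with probability at most $e^{-x^2/2}$.

**F4** (Chebyshev iteration; Golub & Van Loan, 1996). Let $M,Z$ be positive definite, with the spectrum of $ZM$ in a known interval $[\ell_1,\ell_2]$. Using $i$ applications of each, one can apply a fixed symmetric matrix $Z'$ with $(1-\xi)M^{-1}\preceq Z'\preceq(1+\xi)M^{-1}$, where $\xi=2e^{-2i\sqrt{\ell_1/\ell_2}}$.

## 3. A Sparsified and Preconditioned Eigensolver

We scale so that $\tau=1$ and put $\Lambda=\lceil C\log(n\kappa/\epsilon)\rceil$.

### 3.1. Sampling over Blocks

Suppose the table sums to at most $S$, and fix a budget $s\ge1$. Call the index $k$ *heavy* if its row sum $R_k=\sum_la_{kl}$ is at least $Sm/s$. Set

$$p_{kl}=\begin{cases}1,&k\text{ or }l\text{ is heavy},\\ \min\{1,\ s\,a_{kl}/S\},&\text{otherwise}.\end{cases}$$

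Independently for each unordered pair $\{k,l\}$, keep $A_{kl}$ and $A_{lk}$ with probability $p_{kl}$ and divide them by $p_{kl}$. Redraw until at most $6s$ blocks are kept, and call the result $\mathrm{Sample}(A,S,s)$. Its table is $a_{kl}/p_{kl}$ on the kept blocks. Drawing the sample costs no products, and multiplying it by a vector costs at most $6s$.

Keeping the heavy rows helps twice. It reduces the variance in every row. It also confines the noise to rows on which the top eigenvectors are small, which is the source of the $1/t^3$ rate.

### 3.2. Sampling over Scales

The solver finds the top eigenspace of $B=\mathrm{Sample}(A,\kappa,(4\Lambda)^4\Phi_0)$. To do so cheaply, it samples $B$ again at a sequence of coarser scales. Let

$$r_j=108^{j-1}\max\{1,\kappa/m^{3/2}\},\qquad x_j=14\Lambda\kappa/r_j,\qquad s_j=\min\{x_j^2,\sqrt m\,x_j\}.$$

Let $j_*$ be the first index with $r_{j_*}\ge14\kappa$. Put $B_j=\mathrm{Sample}(B,7\kappa,s_j)$ for $1\le j<j_*$, and $B_{j_*}=0$.

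Write $B|_H$ for the compression of $B$ to a subspace $H$. For a shift $z$, define

$$M_0=zI-B|_H,\qquad M_j=(z+r_j)I-B_j|_H\quad(j\ge1).$$

The matrix $M_{j_*}$ is a multiple of the identity. Each other $M_j$ is inverted approximately by Chebyshev iteration, preconditioned by the approximate inverse of $M_{j+1}$. Let $Z$ be the resulting approximation of $M_0^{-1}$. Lemma 4.3 specifies its accuracy.

### 3.3. The Algorithm

**Algorithm 1**

1. Draw $B$ and $B_1,\dots,B_{j_*}$. Start with an empty frame $X$.
2. Repeat $q$ times:
   - (a) Let $H=\mathrm{range}(X)^\perp$ and $z=7\kappa+1$.
   - (b) Draw a uniform unit vector $u\in H$ and compute $\omega=\|Z^{4\Lambda}u\|^{1/(4\Lambda)}$.
   - (c) If $\omega<8$, replace $z$ by $z-1/(4\omega)$ and return to (b).
   - (d) Draw a fresh $u$, normalize $Z^{4\Lambda}u$, and append it to $X$.
3. Output $X$.

If the budget of Theorem 4.1 is exhausted or a step is undefined, the algorithm outputs an arbitrary frame.

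## 4. Theoretical Analysis

### 4.1. Upper Bound

**Theorem 4.1.** *If $d>q$, Algorithm 1 has $\Theta\le\epsilon$ on every instance and makes $O(q\Phi\log^7(n\kappa/\epsilon))$ products.*

The proof rests on three lemmas.

**Lemma 4.2.** *Let $\hat A=\mathrm{Sample}(A,S,s)$. Its table sums to at most $7S$. Each of the following bounds fails with probability at most $4ne^{-\Lambda}$:*

1. $\|\hat A-A\|\le\Lambda S/\sqrt{s\rho}$;
2. $\|(\hat A-A)V\|\le3\Lambda S^2/(\rho\sqrt s)$, *provided $d>q$ and $\lambda_q-\lambda_{q+1}\ge1$.*

**Lemma 4.3.** *Suppose $\|B_j-B\|\le r_j/2$ for all $j$, and $z\ge\lambda_{\max}(B|_H)+1/32$. With $O(\Lambda^5\Phi)$ products one can apply a symmetric $Z$ such that $(1-e^{-3\Lambda})M_0^{-1}\preceq Z\preceq(1+e^{-3\Lambda})M_0^{-1}$.*

**Lemma 4.4.** *Suppose also that $B$ has $q$-th eigengap at least $1/2$, and let $\hat V$ hold its top $q$ eigenvectors. With probability at least $1-\epsilon/4$, step 2 applies $Z$ only $O(q\Lambda^2)$ times, always at shifts allowed by Lemma 4.3, and returns $X$ with $\sin\langle X,\hat V\rangle\le\sqrt\epsilon/8$.*

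### 4.2. Lower Bound for Small Budgets

The first hard family has a known main part, spread over about $\rho$ block indices. Gaussian blocks connect these to about $s/\rho$ further indices. Each of these Gaussian blocks contributes $q$ new directions to the eigenspace, and a product reveals only one.

**Theorem 4.5.** *Let $1\le s\le h^2$ and $d\ge Cm^4q^2$. Every algorithm making at most $qs/2$ products has $\Theta\ge c_1\min\{1,\psi(s)\}$ on some instance, even with a warm start.*

### 4.3. Lower Bound for Large Budgets

The second family remains hard after every block has been used many times.

**Theorem 4.6.** *Let $0<\alpha\le1/2$, $\epsilon\le\epsilon_0$ and $d\ge(mq/(\alpha\epsilon))^C$. Consider instances with $\|A\|\le7$, $\tau=\alpha^2/2$ and $\sum a_{kl}\le12h^{3/2}$. An algorithm that has $\Theta\le\epsilon$ on all of them, even with a warm start, needs more than*

$$\frac{q\,h^2\log(1/\epsilon)}{120\,\alpha}$$

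*products.*

To each Gaussian block we attach a $q\times q$ matrix that measures the part of the eigenspace not yet multiplied by that block. A product lowers one of these matrices by rank one, and none can fall much below their average. The next lemma bounds the speed of every such process, whatever the order of the updates.

**Lemma 4.7.** *Let $0<\gamma<1$, and let $R_1,\dots,R_N$ be $q\times q$ matrices, initially equal to $I$, with mean $M$. At each step a matrix $vv^\top$, possibly zero, is subtracted from one of them. Suppose that after every step each $R_i\succeq\gamma M$, where $M$ is the mean before that step. Then after $T$ steps*

$$\log\det M\ge-2(\gamma^{-1}-1)\,T/N .$$

### 4.4. Optimal Complexity

**Theorem 4.8.** *For $m\ge2$, $q\ge1$, $\kappa\ge4$, $\epsilon\le\epsilon_0$ and $d\ge(mq\kappa/\epsilon)^C$,*

$$c\,q\,\Phi\ \le\ T^*_{\rm warm}\ \le\ T^*\ \le\ C\,q\,\Phi\,\log^7(n\kappa/\epsilon).$$

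When $d$ is polynomial in the other parameters, the two sides differ by a factor polylogarithmic in $mq\kappa/\epsilon$.

## 5. Comparison of Rates

Table 1 restates the bounds in terms of the number $t$ of products per column, for large blocks and up to logarithmic factors. Errors are capped at a constant, and some ranges may be empty.

*Table 1. The optimal worst-case error.*

| Products per column | Error |
|---|---|
| $t\le m$ | $\kappa^2/t$ |
| $m\le t\le m\kappa^2$, with $t\ll m^2$ | $m\kappa^2/t^2$ |
| $m\kappa^2\le t\ll m^2$ | $m^2\kappa^4/t^3$ |
| $t\gg m^2+m^{5/4}\kappa^{1/2}$ | any inverse polynomial |

When $\epsilon\ge\kappa^2/m$, the guarantee of DSRG-EIGS is therefore optimal apart from the factor $q_c$, which can be replaced by logarithms. At higher accuracy the gain is polynomial. For constant $\kappa$ and $\epsilon=m^{-2}$, that guarantee gives $m^2$ products per column. Controlling only the spectral error of the sample gives $m^{3/2}$, and the optimum is $m^{4/3}$.

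At high accuracy, block Lanczos costs $\tilde O(qm^2\kappa^{1/2})$ on our class of instances. For $q=1$, the accelerated finite-sum approach of Garber et al. (2016), with the blocks as summands and the generic variance bound, gives $\tilde O(m^2+m^{3/2}\kappa^{1/2})$. The optimal exponent of $m$ in the second term is $5/4$.

These gains come from the bound on the sum of the block norms. From a warm start, block Lanczos uses $O(qm^2\sqrt{\|A\|/\tau}\log(1/\epsilon))$ products once $\epsilon\le\tau/\|A\|$. Theorem 4.6 matches this up to a constant.

## 6. Related Work

Entrywise sparsification for eigenvector computation was studied by Arora et al. (2006), whose bound already gives a sample of size about $(m\kappa^2/\epsilon)^{1/2}$ when $d=1$. Achlioptas et al. (2013) and Braverman et al. (2021) refined the sampling probabilities. Part 1 of Lemma 4.2 is a block version of these estimates. We have not found the cubic rate of part 2 in the literature. Gupta & Sidford (2018) suggested sparsifiers as preconditioners, and Braverman et al. (2021) developed this for ridge regression. Our recursion follows the Laplacian solvers of Spielman & Teng (2014) and Koutis et al. (2010). The outer loop follows shift-and-invert (Garber et al., 2016) with deflation (Allen-Zhu & Li, 2016).

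The closest lower bound is that of Simchowitz et al. (2018). They show that $\Omega(q\log n/\sqrt{\rm gap})$ products with the whole matrix are needed from a cold start, where gap is the relative eigengap. Our use of a determinant to obtain the factor $q$ is inspired by their argument. Other lower bounds for whole-matrix products are due to Braverman et al. (2020), Dereziński et al. (2026) and Zhang et al. (2026). Since one such product simulates a block product, these results give no factor depending on $m$. Theorem 4.6 supplies the factor $m^2$ and allows a warm start. Zhou & Gu (2019) prove finite-sum lower bounds for non-convex summands, but for linear-span algorithms and general smooth functions.

Our proofs use Gaussian conditioning as in Bayati & Montanari (2011). Splitting a Gaussian matrix into an isometry and its adjoint is an adaptive, finite-dimensional form of the creation-operator model of Voiculescu (1991).

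## 7. Conclusion

For square partitions with large blocks, we determined the worst-case number of block products needed for a top eigenspace, up to logarithmic factors. The $1/t$ guarantee of doubly stochastic eigensolvers is the first of four regimes. Our lower bounds do not cover small blocks, and we did not optimize the arithmetic performed between products. Rectangular partitions and the optimal cost for each individual table of norms remain open.

---

# Supplementary Material

## A. Proofs for the Upper Bound

### A.1. Proof of Lemma 4.2

There are at most $s/m$ heavy indices, so one draw keeps at most $2s+s$ blocks in expectation. It is therefore accepted with probability at least $1/2$, and redrawing at most doubles any failure probability. Every kept block with $p_{kl}<1$ has $a_{kl}/p_{kl}=S/s$. Hence the new table sums to at most $S+6S$.

For an unordered pair $e=\{k,l\}$, let $A_e$ retain only the blocks $(k,l)$ and $(l,k)$. In one draw,

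$$\hat A-A=\sum_e(\chi_e/p_e-1)A_e,$$

where the $\chi_e$ are independent Bernoulli variables and the sum is over pairs with $0<p_e<1$. These pairs involve only non-heavy indices, which satisfy $R_k\le S/\rho$.

*Part 1.* Each summand has norm at most $S/s\le S/\sqrt{s\rho}$. The matrix $A_e^2$ is block diagonal, with blocks of norm at most $a_e^2$ at $k$ and $l$. The total variance is thus at most $\max_k(S/s)R_k\le S^2/(s\rho)$, the maximum being over non-heavy $k$. Apply F2.

*Part 2.* We claim that each block row $V_k$ of $V$ satisfies $\|V_k\|\le2R_k$. This is trivial if $R_k\ge1/2$. Otherwise, since $d>q$, interlacing gives $\lambda_{q+1}\ge-\|A_{kk}\|>-1/2$. So $\lambda_q>1/2$, and the claim follows from $V_k=\sum_lA_{kl}V_l\Sigma^{-1}$.

For the pairs in the sum, it follows that $\|A_eV\|\le3a_eS/\rho$. The summands of $(\hat A-A)V$ then have norm at most $3S^2/(\rho s)$. Both variances are at most

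$$\sum_e\frac{9a_e^2S^2}{\rho^2p_e}\le\frac{9S^4}{\rho^2s}.$$

Apply F2 again. ∎

### A.2. Proof of Lemma 4.3

For $j\ge1$, the hypothesis gives

$$\tfrac12(M_0+r_jI)\preceq M_j\preceq\tfrac32(M_0+r_jI).$$

Hence $M_{j+1}/324\preceq M_j\preceq3M_{j+1}$. Suppose $\frac12M_{j+1}^{-1}\preceq Z_{j+1}\preceq\frac32M_{j+1}^{-1}$. Then the spectrum of $Z_{j+1}M_j$ lies in $[1/648,9/2]$, whose endpoints have ratio $54^2$. By F4, 54 iterations give $Z_j$ with the same guarantee relative to $M_j^{-1}$. We start from $Z_{j_*}=M_{j_*}^{-1}$, which needs no products. Since $s_{j+1}\le s_j/108$, applying $Z_1$ costs at most

$$\sum_{j\ge1}54^j\cdot6s_j\le648\,s_1 .$$

Since $M_0\succeq I/32$, we have $M_0/2\preceq M_1\preceq50r_1M_0$. Thus $O(\Lambda\sqrt{r_1})$ iterations preconditioned by $Z_1$ give $Z$. The cost is $O(\Lambda\sqrt{r_1}(N_0+s_1))$, where $N_0\le\min\{m^2,6(4\Lambda)^4\Phi_0\}$ is the number of blocks kept in $B$. There are two cases.

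- If $\kappa\le m^{3/2}$, then $r_1=1$, $N_0=O(\Lambda^4\Phi)$ and $s_1=O(\Lambda^2\min\{\kappa^2,\kappa\sqrt m\})$. This minimum is at most each of $\kappa^2$, $\kappa\sqrt m$, $\kappa^{4/3}m^{1/3}$ and $m^2$, so it is at most $\Phi$.
- If $\kappa>m^{3/2}$, then $N_0+s_1=O(\Lambda m^2)$ and $\sqrt{r_1}\,m^2=m^{5/4}\kappa^{1/2}$. This is at most $\Phi$, because $m^{5/4}\kappa^{1/2}\le\kappa\sqrt m\le\Phi_0$. ∎

### A.3. Proof of Lemma 4.4

Put $\delta=e^{-\Lambda}$, and recall that $\|B\|\le7\kappa$. A uniform unit vector in $H$ has inner product of magnitude below $\delta$ with a fixed unit vector with probability at most $\sqrt n\,\delta$. We use this bound $O(q\log\kappa)$ times. For large $C$, all these events are avoided with probability at least $1-\epsilon/4$.

*Finding the shift.* Let $\mu=z-\lambda_{\max}(B|_H)$, which starts in $[1,14\kappa+1]$. Since $u$ has overlap at least $\delta$ with a top eigenvector of $Z$, we have $e^{-1/4}\|Z\|\le\omega\le\|Z\|$. Hence $1/(2\mu)\le\omega\le2/\mu$. If $\omega<8$, then $\mu>1/16$, and step (c) lowers $\mu$ by between $\mu/8$ and $\mu/2$. So $\mu$ stays above $1/32$, and the loop ends after $O(\log\kappa)$ rounds. At its end, $\mu\le1/4$.

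*Finding one vector.* Let $P$ project onto the eigenvectors of $B|_H$ whose eigenvalues are at most $\lambda_{\max}(B|_H)-1/4$. The matrix $\mu M_0^{-1}$ has top eigenvalue 1 and has norm at most $1/2$ on the range of $P$. Moreover,

$$\|(\mu Z)^{4\Lambda}-(\mu M_0^{-1})^{4\Lambda}\|\le(1+\delta^3)^{4\Lambda}-1\le8\Lambda\delta^3 .$$

The vector $x$ appended in step (d) therefore satisfies

$$\|Px\|\le\frac{2^{-4\Lambda}+8\Lambda\delta^3}{\delta-8\Lambda\delta^3}\le\delta.\tag{2}$$

*Deflation.* Let $\beta_i$ be the eigenvalues of $B$ in decreasing order, and let $H_j$ be the subspace after $j$ vectors have been appended. Let $U_j$ be an orthonormal eigenbasis for the $n-q$ smallest eigenvalues of $B|_{H_j}$, with diagonal eigenvalue matrix $\Gamma_j$. By interlacing, the other $q-j$ eigenvalues are at least $\beta_q$. For large $C$ we have $30\kappa\delta q\le\sqrt\epsilon/(8\sqrt\kappa)$. We prove by induction that

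$$\sin\langle U_j,U_0\rangle\le30\kappa\delta j .$$

Assume this for some $j<q$. Rayleigh quotients of $B$ on the range of $U_j$ are then at most

$$\beta_{q+1}+14\kappa\sin^2\langle U_j,U_0\rangle\le\beta_q-1/4 .$$

By (2), the next vector $x$ satisfies $\|x^\top U_j\|\le\delta$. Let $Y$ hold the top $q-j-1$ eigenvectors of $B|_{H_{j+1}}$, with eigenvalue matrix $\Gamma\succeq\beta_qI$. The columns of $(I-xx^\top)U_j$ lie in $H_{j+1}$, so

$$Y^\top U_j\Gamma_j=Y^\top BU_j=\Gamma Y^\top U_j+Y^\top Bx\,x^\top U_j .$$

By F1, $\|Y^\top U_j\|\le28\kappa\delta$. The columns of $x$, $Y$ and $U_{j+1}$ form an orthonormal basis of $H_j$. Hence $\sin\langle U_{j+1},U_j\rangle\le\delta+28\kappa\delta$, which completes the induction. Finally, $U_q$ and $U_0$ span the orthogonal complements of $X$ and $\hat V$. ∎

### A.4. Proof of Theorem 4.1

Take $s=(4\Lambda)^4\Phi_0$, so that $\psi(s)\le\epsilon/(4\Lambda)^4$. By (1), the number $x=\kappa^2/(s\rho)$ satisfies $\psi(s)\ge\min\{x,x^2\}$. Hence $x\le(4\Lambda)^{-2}$. Lemma 4.2 gives

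$$\|B-A\|\le1/4,\qquad\|(B-A)V\|\le3\Lambda\sqrt{\psi(s)} .$$

So $B$ has eigengap at least $1/2$, and its $(q+1)$-st eigenvalue is at most $\lambda_q-3/4$. Applying F1 to $\hat V_\perp^\top V$ gives

$$\sin\langle\hat V,V\rangle\le4\Lambda\sqrt{\psi(s)}\le\sqrt\epsilon/24 .$$

Since $\max\{s_j,s_j^2/m\}=x_j^2$, Lemma 4.2 also gives $\|B_j-B\|\le r_j/2$ for $j<j_*$. For $j=j_*$ this follows from $\|B\|\le7\kappa$. For large $C$, all these bounds hold with probability at least $1-\epsilon/4$. Lemmas 4.3 and 4.4 then give $\sin^2\langle X,V\rangle\le\epsilon/2$ with probability at least $1-\epsilon/2$, within $O(q\Phi\Lambda^7)$ products. ∎

## B. Proofs for the Lower Bounds

### B.1. Exposing Gaussian Blocks

Call the last $D=d-q$ coordinates of each block *active*. From now on, $x_l$ denotes the active part of block $l$ of $x$. Let $Q\in\mathrm{St}(n,q)$ consist of the first $q$ coordinate vectors of block 1, and let $E\in\mathrm{St}(D,q)$ be fixed.

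Choose disjoint sets $\mathcal L\ni1$ and $\mathcal R$ of block indices. An *arc* is an ordered pair $(k,l)$ with one index in each set. For $k\in\mathcal R$ and $l\in\mathcal L$, let $G_{kl}\in\mathbb R^{D\times D}$ have independent $N(0,1/D)$ entries, and put $G_{lk}=G_{kl}^\top$. Let $G$ be the $n\times n$ matrix with these blocks on the active coordinates and zeros elsewhere.

Each hard matrix will be a fixed matrix plus a multiple of $G$. Its table, its $\tau$ and its warm start will not depend on $G$. By fixing the random seed, it suffices to show the following for every deterministic algorithm: with probability at least $0.9$, the instance and the warm start are valid and the error is large.

We analyze a procedure with two kinds of moves. It may *declare* a vector of $\mathbb R^D$ at an index. It may also *query* an arc $(k,l)$ with a unit vector $y$ orthogonal to all earlier queries on that arc, and learn $G_{kl}y$. A product can be simulated with at most one query. The procedure has four stages:

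1. Declare the columns of $E$ at every index.
2. Simulate the algorithm, using $T'\le T$ queries.
3. Declare the columns of the output $X_l$ at every index $l$.
4. Make further queries, specified in each proof.

Let $\Pi_{kl}$ project onto the span of the queries made so far on $(k,l)$. The *innovation* of a query $y$ on $(k,l)$ is $g=(I-\Pi_{lk})G_{kl}y$. The *record* at $k$ is the span of the vectors declared at $k$, the queries on arcs $(\cdot,k)$, and the innovations on arcs $(k,\cdot)$. Let $\hat g$ be the normalized projection of $g$ onto the orthogonal complement of the record at $k$, taken just before $g$ is added.

At the end of the procedure, put $J_{kl}=\sum\hat g\,y^\top$, summed over the queries on $(k,l)$, and assemble these blocks into an $n\times n$ matrix $J$. From here on, $\Pi_{kl}$ is the final projector, and $\Pi^t_{kl}$ is its value after $t$ queries. By construction, the vectors $\hat g$ at an index are orthonormal, and each is orthogonal to everything recorded there earlier. Thus

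$$J_{kl}^\top J_{kl'}=\mathbf 1_{l=l'}\,\Pi_{kl},\qquad J_{kl}^\top E=0.\tag{3}$$

Let $P$ project onto the span of the vectors $\hat g$ created in stage 4, each embedded in its own block. Then $P$ annihilates $X$, $Q$ and every embedded copy of $E$. Within block $k$,

$$PJ_{kl}=J_{kl}(\Pi_{kl}-\Pi^{T'}_{kl}).\tag{4}$$

Let $\mathcal K$ be the space of vectors $x$, supported on the active coordinates of $\mathcal L\cup\mathcal R$, such that $\Pi_{kl}x_l=x_l$ for every arc.

**Lemma B.1.** *Suppose there are at most $K$ moves, $K\ge|\mathcal L||\mathcal R|$, $0<\xi\le1$ and $D\ge1000K^2/\xi^2$. With probability at least $0.9$, all $\|G_{kl}\|\le3$, and*

$$\|G\|\le\sqrt{|\mathcal L|}+\sqrt{|\mathcal R|}+\xi,\qquad\|(G-J-J^\top)x\|\le\xi\|x\|\quad(x\in\mathcal K).$$

*Proof.* By F3, the bounds on $\|G_{kl}\|$ and $\|G\|$ fail with probability at most $(K+1)e^{-D\xi^2/2}$.

Each answer is a linear function of $G$ whose coefficients are determined by the past. Given the past, $G_{kl}$ is therefore still an independent Gaussian matrix between the complements of its left and right query spans. So an innovation on $(k,l)$ is conditionally distributed as $N(0,I/D)$ projected off the queries on $(l,k)$. Those queries lie in the record at $k$, whose dimension is some $r\le K$.

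Split $g=g'+g''$ into its parts inside and orthogonal to the record. Then

$$\mathbb E\|g-\hat g\|^2\le\mathbb E\|g'\|^2+\mathbb E(\|g''\|^2-1)^2\le\frac rD+\frac{r^2}{D^2}+\frac2D\le\frac{4K}D .$$

By Markov's inequality, $\Delta^2:=\sum_i\|g_i-\hat g_i\|^2\le\xi^2/4$ with probability at least $0.98$.

Let $y_i$ be a query on $(k,l)$, and let $i'$ range over the earlier queries on $(l,k)$. The vector $G_{lk}y_{i'}-g_{i'}$ lies in the span of queries on $(k,l)$ that precede $y_i$, so it is orthogonal to $y_i$. Hence

$$G_{kl}y_i=g_i+\sum_{i'}\langle g_{i'},y_i\rangle y_{i'} .$$

The vectors $\hat g$ created later on $(l,k)$ are orthogonal to $y_i$. Therefore

$$(G_{kl}-J_{kl}-J_{lk}^\top)y_i=(g_i-\hat g_i)+\sum_{i'}\langle g_{i'}-\hat g_{i'},y_i\rangle y_{i'} .$$

Summing squares and using Bessel's inequality gives

$$\sum_{(k,l)}\|(G_{kl}-J_{kl}-J_{lk}^\top)\Pi_{kl}\|_F^2\le4\Delta^2\le\xi^2 .$$

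This implies the bound on $\mathcal K$. ∎

**Lemma B.2.** *Suppose $\lambda_{q+1}\le z-\nu$ with $\nu>0$, and $F\in\mathbb R^{n\times q}$ satisfies $\|AF-zF\|\le r$. Then $\|V_\perp^\top F\|\le r/\nu$, and*

$$\|F\|\sin\langle X,V\rangle\ge\|PF\|-r/\nu .$$

*Proof.* The first claim is F1. For the second, write $PF=PVV^\top F+PV_\perp V_\perp^\top F$. Since $PX=0$, we have $\|PV\|\le\sin\langle X,V\rangle$. ∎

### B.2. Proof of Theorem 4.5

*The instance.* Take $|\mathcal R|=w=\min\{h,\lceil s\rceil\}$ and $|\mathcal L|=\ell=\lceil s/w\rceil$. Then $\ell\le w\le h$, $s\le\ell w\le2s$ and $\ell\le4\rho$. Let $b\in\mathrm{St}(n,q)$ have $b_l=E/\sqrt\ell$ for $l\in\mathcal L$ and vanish elsewhere. Put

$$\beta=\min\Big\{\frac12,\frac{\kappa}{16\sqrt\ell}\Big\},\qquad\sigma=\min\Big\{\frac1{100},\frac{\kappa}{48\ell\sqrt w}\Big\},$$

$$A=A_0+N,\qquad A_0=(1-\beta^2)QQ^\top+\beta(Qb^\top+bQ^\top),\qquad N=\frac{\sigma}{\sqrt w}G .$$

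In stage 4, query until the columns of $b$ lie in $\mathcal K$. There are at most $2m^2q$ moves, so Lemma B.1 applies with $\xi=0.1$. We work on its event, where $\|N\|\le3\sigma$.

The matrix $A_0$ has eigenvalue 1 on the range of $U=Q+\beta b$. Its other eigenvalues are $-\beta^2$ and 0. Hence $\lambda_q\ge1-3\sigma$ and $\lambda_{q+1}\le3\sigma$, and we may take $\tau=1/2$. Bounding each $\|G_{kl}\|$ by 3 gives a fixed table with sum at most

$$1+2\beta\sqrt\ell+6\sigma\ell\sqrt w\le\kappa/2 .$$

By Lemma B.2 with $z=1$, the frame $U/\sqrt{1+\beta^2}$ is a valid warm start.

*The error.* Let $F=U+NU$, so that $\|F\|\le2$. The matrix $NU=\beta Nb$ is supported on $\mathcal R$, where $A_0$ vanishes. Thus $AF-F=\beta N^2b$, whose norm is at most $9\sigma^2\beta$. In Lemma B.2 we therefore have $r/\nu\le\sigma\beta/10$.

Let $T_{kl}$ count the algorithm's queries on $(k,l)$. By (3) and (4),

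$$\|PJb\|_F^2=\frac1\ell\sum_{k\in\mathcal R,\,l\in\mathcal L}\big(q-\|\Pi^{T'}_{kl}E\|_F^2\big)\ge\frac1\ell\sum_{k\in\mathcal R,\,l\in\mathcal L}(q-T_{kl})\ge\frac{qw}2 .$$

So $\|PJb\|\ge\sqrt{w/2}$. Since $J^\top b=0$ and $PU=0$, Lemma B.1 gives

$$\|PF\|=\frac{\sigma\beta}{\sqrt w}\|PGb\|\ge0.6\,\sigma\beta .$$

Lemma B.2 now yields $\sin\langle X,V\rangle\ge\sigma\beta/4$. Finally, by (1),

$$\sigma^2\beta^2\ge c\min\Big\{1,\frac{\kappa^2}{s\rho}\Big\}\min\Big\{1,\frac{\kappa^2}\rho\Big\}=c\min\{1,\psi(s)\}.\qquad∎$$

### B.3. Proof of Lemma 4.7

By induction, all the matrices stay positive definite. Consider a step $R_i'=R_i-vv^\top$, and put $x=v^\top M^{-1}v$. Then

$$u:=N\log\frac{\det M}{\det M'}=-N\log(1-x/N)\ge x .$$

Since $R_i'\succeq\gamma M$,

$$\log\frac{\det R_i}{\det R_i'}=\log\big(1+v^\top R_i'^{-1}v\big)\le\log(1+u/\gamma).$$

Concavity of $\log\det$ gives $-N\log\det M\le-\sum_i\log\det R_i$ at the end of the process. Both sides start at zero, so

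$$\sum_{t=1}^Tu_t\le\sum_{t=1}^T\log(1+u_t/\gamma)\le T\log(1+\bar u/\gamma),$$

where $\bar u\ge0$ is the mean of the $u_t$. Thus $1+\bar u+\bar u^2/2\le e^{\bar u}\le1+\bar u/\gamma$, which gives $\bar u\le2(\gamma^{-1}-1)$. The claim follows because the final value of $-\log\det M$ is $T\bar u/N$. ∎

### B.4. Proof of Theorem 4.6

Suppose the algorithm makes $T\le qh^2\log(1/\epsilon)/(120\alpha)$ products.

*The instance.* Take $|\mathcal L|=|\mathcal R|=h$, and put

$$\theta=1-\alpha,\qquad\eta=1-\theta^2,\qquad z=\theta+\theta^{-1},\qquad\xi=\alpha^2\sqrt\epsilon/100 .$$

Let $b\in\mathrm{St}(n,q)$ have $b_l=E/\sqrt{2h}$ for $l\in\mathcal L\cup\mathcal R$ and vanish elsewhere. With $W=G/\sqrt h$, define

$$A=\Big(z-\frac\eta{4\theta}\Big)QQ^\top+\frac{\sqrt\eta}{2\theta}(Qb^\top+bQ^\top)+W .$$

Write $L=J/\sqrt h$. By (3), $L^\top b=0$, and $L^\top L$ is block diagonal with blocks $h^{-1}\sum_k\Pi_{kl}$. Hence $\|L\|\le1$, and $L^\top L$ is the identity on $\mathcal K$.

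Let $p=\lceil\log(1/\xi)/\alpha\rceil$. In stage 4, query so as to place the columns of $b,Lb,\dots,L^{p-1}b$ in $\mathcal K$, in this order. This is well defined, because once a vector $x$ lies in $\mathcal K$, later queries do not change $Lx$. There are at most $T+(p+1)m^2q$ moves, so Lemma B.1 applies for large $C$. We work on its event.

There we have $\|W\|\le2+\xi$ and $\|A\|\le7$. Bounding each $\|G_{kl}\|$ by 3 gives a fixed table with sum at most $5/2+3\sqrt h+6h^{3/2}\le12h^{3/2}$.

*An approximate eigenspace.* Let $Y=\sqrt\eta(I-\theta L)^{-1}b$, so that

$$Y=\sqrt\eta\,b+\theta LY.\tag{5}$$

Then $b^\top Y=\sqrt\eta\,I$ and

$$\eta(I-Y^\top Y)=\theta^2Y^\top(I-L^\top L)Y\succeq0 .$$

In particular, $\|Y\|\le1$. The truncated series $Y'=\sqrt\eta\sum_{j<p}\theta^jL^jb$ has its columns in $\mathcal K$, and $\|Y-Y'\|=\|\theta^pL^pY\|\le\xi$. It follows that

$$Y^\top Y\succeq(1-\xi^2/\eta)I,\qquad\|L^\top LY-Y\|\le\xi,\qquad\|(W-L-L^\top)Y\|\le7\xi.\tag{6}$$

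For the last bound, we used Lemma B.1 on $Y'$, where $\|Y'\|\le2$, and $\|W-L-L^\top\|\le5$ on $Y-Y'$.

By (5), $LY=(Y-\sqrt\eta\,b)/\theta$ and $L^\top Y=\theta L^\top LY$. Hence $WY$ is within $8\xi$ of $zY-\sqrt\eta\,b/\theta$. Put $F=2Q+Y$. Direct substitution gives

$$AF-zF=WY-zY+\sqrt\eta\,b/\theta,\qquad\text{so}\qquad\|AF-zF\|\le8\xi .$$

The singular values of $F$ lie in $[2,\sqrt5]$. Rayleigh quotients on its range therefore give $\lambda_q\ge z-4\xi$. On the orthogonal complement of $Q$, the quadratic form of $A$ equals that of $W$, so $\lambda_{q+1}\le2+\xi$. Since $z-2\ge\alpha^2$, the eigengap is at least $\alpha^2/2$, and Lemma B.2 applies with $\nu=0.99\alpha^2$.

The sine between $Q$ and the range of $F$ is at most $1/\sqrt5$. The sine between the range of $F$ and $V$ is at most $4\xi/\nu\le0.05$. Thus $Q$ is a valid warm start.

*Progress of the algorithm.* The rest of the argument is pathwise. Put $Z_k=\sqrt{2h}\,Y_k$. By (5),

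$$Z_k=\sqrt\eta\,E+\frac\theta{\sqrt h}\sum_lJ_{kl}Z_l .$$

For $0\le t\le T'$, define

$$R_{kl}(t)=I-Z_l^\top\Pi^t_{kl}Z_l,\qquad Z_k^t=\sqrt\eta\,E+\frac\theta{\sqrt h}\sum_lJ_{kl}\Pi_{kl}^tZ_l .$$

Each $R_{kl}$ starts at $I$, and a query subtracts a matrix $vv^\top$ from one of them. By (3),

$$(Z_k^t)^\top Z_k^t=I-\frac{\theta^2}h\sum_lR_{kl}(t).\tag{7}$$

The columns of $Z_k-Z_k^t$ are combinations of vectors $\hat g$ created at $k$ by queries numbered $t+1$ or later. These vectors are orthogonal to the range of $\Pi^{t+1}_{jk}$ for every arc $(j,k)$. Indeed, if query $t+1$ is on $(j,k)$, then its $\hat g$ is created at $j$, and in all other cases the range is already in the record at $k$. Hence $\Pi_{jk}^{t+1}Z_k=\Pi_{jk}^{t+1}Z_k^t$, and (7) gives, for $t<T'$,

$$R_{jk}(t+1)\succeq\frac{\theta^2}h\sum_lR_{kl}(t).\tag{8}$$

Let $M(t)$ be the mean of $R_{jk}(t)$ over the $h^2$ arcs with $k\in\mathcal L$. Apply (8) twice, using $R_{kl}(t)\succeq R_{kl}(t+1)$ in between. This gives $R_{jk}(t+1)\succeq\theta^4M(t)$ for each of these arcs. So Lemma 4.7 applies with $N=h^2$ and $\gamma=\theta^4$. Since $\theta^{-4}-1\le30\alpha$ for $\alpha\le1/2$,

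$$\|M(T')\|\ge\big(\det M(T')\big)^{1/q}\ge\exp\Big(-\frac{60\alpha T}{qh^2}\Big)\ge\sqrt\epsilon .$$

The same reasoning applies to the arcs with $k\in\mathcal R$. In particular, their matrices are positive definite.

*The error.* By (4), the blocks of $(I-P)Y$ are $Z_k^{T'}/\sqrt{2h}$. Combining (6) and (7) gives

$$Y^\top PY\succeq\frac{\theta^2}2M(T')-\frac{\xi^2}\eta I .$$

Since $PQ=0$, we get $\|PF\|^2\ge\sqrt\epsilon/8-\epsilon$. Lemma B.2 now yields

$$\sqrt5\,\sin\langle X,V\rangle\ge\big(\sqrt\epsilon/8-\epsilon\big)^{1/2}-\sqrt\epsilon/10\ge4\sqrt\epsilon$$

for $\epsilon\le\epsilon_0$. This holds with probability at least $0.9$, so $\Theta>\epsilon$ on some instance. ∎

### B.5. Proof of Theorem 4.8

The upper bound is Theorem 4.1. For the lower bound, assume $c_1\le1$ and put $s=\min\{h^2,c_1\Phi_0/2\}$. For small $\epsilon_0$ we have $s\ge1$, because $\Phi_0\ge\epsilon^{-1/3}$. Since $s\psi(s)$ is non-increasing, $\psi(s)\ge2\epsilon/c_1$. Taking $\epsilon_0<c_1$, Theorem 4.5 gives

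$$T^*_{\rm warm}>qs/2\ge c\,q\min\{\Phi_0,m^2\}.$$

If $\kappa<96h^{3/2}$, then $m^{5/4}\kappa^{1/2}=O(m^2)$, and this bound is already $\Omega(q\Phi)$.

Otherwise, take $\alpha=(24h^{3/2}/\kappa)^{1/2}\le1/2$. The instances of Theorem 4.6 then satisfy $\sum a_{kl}\le\kappa\tau$, and its dimension requirement follows from ours. Hence

$$T^*_{\rm warm}\ge c\,q\,m^{5/4}\kappa^{1/2}\log(1/\epsilon).$$

In this case $m^2=O(m^{5/4}\kappa^{1/2})$, so this bound is $\Omega(q\Phi)$ as well. ∎
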